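# Randomized Proportional Cake Cutting in Eight Rounds with Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much interaction is needed to divide a cake proportionally among $n$ players with few Robertson–Webb queries. For contiguous pieces, Brânzei, Paparas, and Recker showed that $k\le\log_2 n$ rounds cost $\Theta(kn^{1+1/k})$ queries, even with randomization. Shah recently achieved $O(n)$ expected queries with disconnected pieces, using a recursive and adaptive protocol.

We show that when randomization and disconnected pieces are both allowed, a constant number of rounds already achieves the optimal order of queries. Our protocol runs in **eight rounds** and asks $O(n\log(1/\varepsilon))$ queries. With probability at least $1-\varepsilon$ it outputs an exactly proportional allocation, and otherwise it reports failure. Repeating it until it succeeds takes $O(n)$ queries and at most nine rounds, both in expectation. The same bounds hold for real entitlements that are all $\Omega(1/n)$. The hidden constants are very large.

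We also prove two lower bounds for arbitrary pieces and equal entitlements:

- Deterministic $k$-round protocols need $kn(n^{1/k}-1)$ queries. This is exact when $n$ is a perfect $k$-th power.
- One-round protocols that never output an unfair allocation, and succeed with probability $p$, need exactly $pn(n-1)$ expected queries.

## 1 Introduction

We consider proportional cake cutting in rounds. A mediator sends a batch of queries to the players, waits for all the answers, and only then chooses the next batch. The goal is to give each of $n$ players a piece that she values at $1/n$ or more, using few queries and few batches.

Brânzei, Paparas, and Recker [BPR20] settled this question for contiguous pieces. That problem is equivalent to sorting with rank queries, and its complexity in $k\le\log_2 n$ rounds is $\Theta(kn^{1+1/k})$, for deterministic and randomized protocols alike. Proportionality itself does not require contiguity. This leaves open whether the tradeoff is a property of fairness or only of the shape of the pieces.

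With unlimited interaction, the shape matters. Shah [Sha27] recently gave a randomized protocol with disconnected pieces and $O(n)$ expected queries, answering a question of Edmonds and Pruhs [EP06]. That protocol recurses on a constant fraction of the players, and each level runs a sequential search. For a constant number $k$ of rounds, the best bound known to us remained $O(n^{1+1/k})$.

We show that eight rounds and $O(n)$ queries suffice for any fixed success probability below one. This is impossible without randomization, and it is impossible with contiguous pieces.

**Paying for errors with disagreement.** One player can cut the cake, in a single round, into pieces of exactly the right values by her own measure. The recipients then see errors. These must all be removed at once, and there is no constant slack to work with, since the valuations may differ by arbitrarily little.

We associate with the instance a scale $t$ of disagreement. The errors add up to $O(t)$, while trades between players create a surplus of $\Omega(t)$. We use the error-prone step on only a small constant share of the cake, so the surplus outweighs the errors. That step also gathers the surplus into a single arc, from which a constant-factor division pays every deficit. The protocol never learns $t$.

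### 1.1 Our results

**Notation.** The cake is $[0,1]$. Player $i$ has a probability measure $V_i$ with a density, and an entitlement $w_i>0$, where $\sum_i w_i=1$. Unless stated otherwise, $w_i=1/n$. A piece is a finite union of intervals. An allocation $(A_1,\dots,A_n)$ is *proportional* if $V_i(A_i)\ge w_i$ for all $i$. We write $z_+=\max\{z,0\}$.

We use the query model of [WS07, BPR20]:

- $\mathrm{Cut}_i(\alpha)$ returns the leftmost $y$ with $V_i([0,y])=\alpha$, and $y$ becomes a cut point.
- $\mathrm{Eval}_i(y)$ returns $V_i([0,y])$, where $y$ is a cut point from an earlier round.

Queries may depend only on answers from earlier rounds. Computation is free, and randomized protocols may sample uniform real numbers. Our protocols output pieces bounded by cut points. Our lower bounds allow arbitrary boundaries.

**Definition 1 (Safe protocol).** A randomized protocol is *safe* if, on every instance and for every outcome of its random choices, it either outputs a proportional allocation or reports failure.

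#### 1.1.1 Randomized protocols

**Theorem 1 (Eight rounds).** *For every $\varepsilon\in(0,1/2]$ there is a safe protocol that runs in eight rounds, asks $O(n\log(1/\varepsilon))$ queries on every execution, and fails with probability at most $\varepsilon$ on every instance. Its output consists of $O(n)$ intervals. For arbitrary real entitlements, the same holds with $n$ replaced by $1/\min_i w_i$.*

For fixed $\varepsilon$ the query bound is optimal, because a safe protocol must query every player before it allocates (for $n\ge2$). For irrational entitlements, no deterministic protocol has any finite query bound [BM25].

Let $\ell_0=n\ge 2$ and $\ell_{j+1}=\max\{2,\log_2\ell_j\}$.

**Corollary 1 (Protocols that never fail).** *A proportional allocation can be computed:*

1. *with $O(n)$ expected queries and at most nine expected rounds, whenever all entitlements are $\Omega(1/n)$;*
2. *with $O(n\ell_j)$ expected queries and at most $8j+1$ rounds on every execution, for equal entitlements and each $j\ge1$. In particular, $O(n)$ expected queries suffice within a hard limit of $O(\log^* n)$ rounds.*

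#### 1.1.2 Lower bounds

**Theorem 2 (Deterministic protocols, arbitrary pieces).** *With equal entitlements, every deterministic $k$-round protocol for proportional cake cutting asks at least $kn(n^{1/k}-1)$ queries in the worst case. The bound is attained when $n$ is a perfect $k$-th power.*

**Theorem 3 (One round, arbitrary pieces).** *With equal entitlements, the optimal expected number of queries of a safe one-round protocol that succeeds with probability at least $p$ on every instance is $pn(n-1)$.*

For equal entitlements, $8\le k\le\log_2 n$, and a fixed success probability in $(0,1)$, the query complexity is therefore as follows.

| | Contiguous pieces | Arbitrary pieces |
|---|---|---|
| Deterministic | $\Theta(kn^{1+1/k})$ [BPR20] | $\Theta(kn^{1+1/k})$ (Theorem 2) |
| Randomized | $\Theta(kn^{1+1/k})$ [BPR20] | $\Theta(n)$ (Theorem 1) |

We do not determine the randomized complexity for two to seven rounds. We also leave open whether a protocol that never fails can ask $O(n)$ expected queries under a hard constant limit on rounds.

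### 1.2 Related work

**Parallel complexity.** The study of comparison problems in rounds goes back to Valiant [Val75]. Tradeoffs for sorting appear in [AAV86, AA88], and [BPR20] carried them over to contiguous cake cutting. One-round cake cutting was studied in [BBKP14].

**Fair division.** Even and Paz [EP84] gave a proportional protocol with $O(n\log n)$ queries. Matching lower bounds hold for contiguous pieces [WS07], including with randomization [APT26], and for deterministic protocols with arbitrary pieces [EP11, CF20]. The proof of Theorem 2 follows the approach of the last two papers, in which the adversary prevents each player from finding a narrow piece of high value. If only cuts are counted, $O(n)$ suffice deterministically [AIMP26].

**Randomized protocols.** Edmonds and Pruhs [EP06] gave every player a constant fraction of her share with $O(n)$ expected queries. Our Lemma 2 is a form of their balanced allocation lemma. We include a proof that follows their method.

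The closest work is [Sha27], which also treats burnt cake. Several of our ingredients appear there: weighted combinations of provisional divisions, cells bounded by random cuts, a random reference player, sampling from a player's own measure to find cells she values highly, and sampling in proportion to a shortfall from the reference. What is new here is the comparison between errors and surplus at the scale $t$, which removes the recursion.

## 2 Randomized protocols

In this section we describe the protocol and derive Theorem 1. The omitted proofs are in Appendices A and C.

Let $w=\min\{1/8,\min_i w_i\}$, and replace player $i$ by $\lceil w_i/w\rceil$ copies that share her entitlement equally. There are between $1/w$ and $2/w$ copies in total. We may therefore assume
$$n\ge8\qquad\text{and}\qquad \tfrac1{2n}\le w_i\le\tfrac2n\quad\text{for all }i .$$

We view the cake as a circle and read the arguments of Cut modulo 1. A *dart* of player $j$ is $\mathrm{Cut}_j(\theta)$ for a uniform $\theta$, and it has law $V_j$. A *random arc of value $s$* runs from $\mathrm{Cut}_j(\theta)$ to $\mathrm{Cut}_j(\theta+s)$, where both $j$ and $\theta$ are uniform. Random choices are independent unless stated otherwise.

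We fix
$$\delta=10^{-10},\qquad \zeta=\delta/200,\qquad \gamma=\delta\zeta/2000 .$$
We then choose, in this order, a large integer $K$, the number $\Lambda=K^4$, a large integer $M$, and a small $\eta>0$. All of these are absolute constants. The letter $C$ denotes constants that may depend on $K$, but not on $M$ or $\eta$.

### 2.1 Layers and slots

A *layer* is an allocation of part of the cake. A *plan* is a list of layers with positive weights that sum to at most one. Its value to a player is the weighted sum of her values in the layers.

**Lemma 1 (Mixing).** *Suppose the weights of a plan are multiples of $1/B$, and its layers consist of $m$ intervals bounded by cut points. In two rounds and $O(B^2m)$ queries, one can compute the value of the plan to each player, and an allocation with $O(Bm)$ intervals that gives her at least this value.*

So it suffices to build a good plan in six rounds. The next lemma meets demands that are small compared with the available cake.

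**Lemma 2 (Slots).** *Each of $m$ agents partitions a common interval into $q\ge50m$ nonempty intervals, called slots, and draws four of her slots uniformly with replacement. With probability at least $9/10$, one can select a drawn slot for each agent and place it in one of two layers, so that the slots within each layer are disjoint.*

**Corollary 2 (Small demands).** *Let $R$ be an arc whose endpoints all players have evaluated. Let $D_i\ge0$ satisfy $\sum_{i:D_i>0}D_i/V_i(R)\le1/400$. With probability at least $9/10$, one round of $O(n)$ queries gives two layers inside $R$ whose values to each player $i$ sum to at least $4D_i$.*

*Proof.* Player $i$ acts as $\lceil400nD_i/V_i(R)\rceil$ agents, each dividing $R$ into $100n$ slots of equal value to her. There are at most $2n$ agents, so Lemma 2 applies. Only the drawn slots need to be cut. ∎

### 2.2 Cells and the scale of disagreement

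Let $N=K^2n$. In round 1, a uniformly random player cuts the circle into $N$ *grid arcs* of equal value to her, with a uniform rotation. In addition, every player throws $K$ darts. Almost surely these points divide the circle into $Q=N+Kn$ *cells*. We also pick a uniformly random *reference player* $r$.

The remaining definitions in this subsection are used only in the analysis. Let $\mu=\frac1n\sum_iV_i$. A cell $c$ is *heavy* if $\mu(c)>1/(2n)$, and *light* otherwise. Let $h$ be the total $\mu$-measure of the heavy cells. Summing over grid arcs $I$, put
$$d_i=\sum_I\bigl(V_i(I)-\tfrac1N\bigr)_+=\sum_I\bigl(\tfrac1N-V_i(I)\bigr)_+,\qquad d=\frac1n\sum_i d_i .$$

For a level $\lambda\in[0,1/n]$, let $\phi(z)=\min\{z_+,\lambda\}$, which is subadditive. A point $x$ splits its cell into a left part $x^-$ and a right part $x^+$. With $H=V_j-V_i$, define
$$g_1(j,i)=\sum_c\phi(H(c)),\qquad g_2(j,i)=n\,\mathbb E_{x\sim V_j}\bigl[\phi(H(x^-))+\phi(H(x^+))\bigr].$$
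Let $g=g_1+g_2\le3$, and let $f(\lambda)$ be the average of $g(j,i)$ over all $n^2$ ordered pairs. The function $f$ is continuous. Put
$$\omega_i=\frac1n\sum_j\bigl(g(j,i)+g(i,j)\bigr)\le6 .$$

**Definition 2 (Scale).** The *scale* $t$ is the largest $t\ge0$ with $f(\min\{t,1/n\})\ge\delta t$. Let $\tau=\min\{t,1/n\}$ and $\hat t=\max\{t,1/n\}$.

From now on the level is $\lambda=\tau$ unless stated otherwise. By continuity,
$$f(\tau)=\delta t,\qquad \frac1n\sum_i\omega_i=2\delta t,\qquad t\le 3/\delta,\qquad n\tau\hat t=t. \tag{1}$$

Call the start *good* if $t=0$ or
$$d,\,d_r\le K^2\hat t,\qquad h\le\hat t/K,\qquad\omega_r\le t/8. \tag{2}$$

**Proposition 1.** *The start is good with probability at least $1/4$.*

When $0<t<1/n$, call player $i$ *wild* if $V_i(c)-V_r(c)\ge\Lambda t$ for some cell $c$, and *tame* otherwise. Let $W=\frac1n\sum_{i\text{ wild}}g_1(r,i)$. Every start falls into exactly one of four cases:

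- *plain*: $t=0$;
- *spiky*: $0<t<1/n$ and $W\ge\eta t$;
- *smooth*: $0<t<1/n$ and $W<\eta t$;
- *coarse*: $t\ge1/n$.

### 2.3 Completing a plan

The following procedure takes residual demands $0\le\sigma_i\le2/(\zeta n)$ with $\rho=1-\sum_i\sigma_i>0$. It produces four layers.

**Round 4.** A new uniformly random player cuts the circle, with a uniform rotation, into consecutive arcs $I_1,\dots,I_n,R$ of values $\sigma_1,\dots,\sigma_n,\rho$ to her. Also, every player prepares $\lceil2/\zeta\rceil$ agents. Each agent draws and cuts four slots from that player's partition of $[0,1]$ into $q=\lfloor n/4\rfloor$ slots of equal value.

**Round 5.** Player $i$ evaluates $R$, $I_i$, and all slot endpoints in $I_i$. She is an *outsider* if $V_i(R)<\rho/2$, and an *insider* otherwise. Each outsider $i$ activates $\lceil n\sigma_i\rceil$ of her agents. Select slots for the active agents as in Lemma 2 and put them in layers 1 and 2. Let $S$ be the union of the selected slots. Each insider $i$ holds $I_i\setminus S$ in all four layers.

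**Round 6.** Apply Corollary 2 to $R$, with demands $D_i=(\sigma_i-V_i(I_i\setminus S))_+$ for the insiders. Put the resulting slots in layers 3 and 4.

**Proposition 2.** *Suppose $t>0$ and*
$$\sum_i\sigma_i\le1-t/8,\qquad \sum_i\bigl(\sigma_i+\tfrac1n\bigr)\omega_i\le9\delta t. \tag{3}$$
*Then, with probability at least $1/2$, the four layers have average value at least $\sigma_i$ to every player $i$.*

### 2.4 Creating a surplus

A probability vector $(p_1,\dots,p_n)$ is *admissible* if each $Qp_i$ is an integer and each $p_i\le3/n$. A *deal* assigns the cells uniformly at random, subject to player $i$ owning $Qp_i$ of them. We write $o(c)$ for the owner of $c$. The deal is *uniform* if all $p_i=1/n$. A deal can have two additional features.

- **Claims.** Each player throws a dart with probability $3/\Lambda$. If the dart of $i$ lands in a cell $c$ with $V_i(c)>\Lambda/n$, she claims $c$. A claimed cell goes entirely to its claimant of lowest index.
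- **Bids.** A fair coin chooses between two kinds of bids. With *whole bids*, a second uniform deal names a bidder for each cell. With *split bids*, each player throws a dart. A cell hit by exactly one of these darts is split there, and the thrower bids on both parts. In an unclaimed cell, the bidder takes each cell or part that she values more than its owner does.

All darts can be thrown in round 1. One further round of $O(n)$ evaluations determines the resulting layer and its value to every player.

The protocol has one branch for each of the four cases.

**Plain branch.** A new random player cuts the circle, with a uniform rotation, into arcs of values $w_1,\dots,w_n$ to her. The plan is this single layer.

**Spiky branch.**

1. In round 2, player $r$ evaluates all cells, and a uniform deal is evaluated. Pick a cell $c$ with probability proportional to $(V_r(c)-V_{o(c)}(c))_+$, and call its owner $i^*$.
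2. In round 3, player $i^*$ evaluates all cells, and a new uniform deal is evaluated. Move a cell $c^*$ that maximizes $V_{i^*}(c)-V_r(c)$ to $i^*$. Let $y_i$ be the values in the resulting layer, and give this layer weight $\kappa'=1/(4\Lambda)$.
3. Put $a_i=\min\{\kappa'y_i,1/(2n)\}$ and $\sigma_i=(w_i-a_i)/(1-\kappa')$. Run the completion procedure, and give each of its layers weight $(1-\kappa')/4$.

**Smooth and coarse branches.** These two branches are identical, except that all deals have claims in the coarse branch and none do in the smooth branch. Let $\kappa=1/20$ and $\beta=1-\kappa-\zeta$.

1. In round 2, evaluate $M$ uniform deals with bids, each of weight $\kappa/M$. Let $y_i$ be the average value to player $i$. Put $a_i=\kappa\min\{y_i,5/n\}$ and $z=\sum_ia_i-\kappa$. If $\zeta/2<z<2\zeta$, scale all the $a_i$ down by a common factor so that $z=\zeta/2$.
2. Put $u_i=w_i-a_i\in[\frac1{4n},\frac2n]$ and $U=\sum_iu_i\in[\frac34,1]$. Choose an admissible vector with $|p_i-u_i/U|\le1/Q$. In round 3, evaluate $M$ deals with this vector and without bids, each of weight $\beta/M$. Let $y_i'$ be the average values.
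3. Put $\sigma_i=(u_i-\beta y_i')_+/\zeta$. If $z\ge2\zeta$, apply Corollary 2 to the whole cake with $D_i=\sigma_i$. Otherwise run the completion procedure. Each new layer has weight $\zeta/4$.

**Proposition 3.** *Fix a good start. With probability at least an absolute positive constant, the branch for its case produces a plan of value at least $w_i$ to every player $i$.*

*Proof of Theorem 1.* A trial performs round 1, picks one of the four branches uniformly at random, and applies Lemma 1 in rounds 7 and 8. It reports failure if some step cannot be carried out, or if the computed value of the plan to some player $i$ is below $w_i$. Hence it is safe.

Every trial asks $O(n)$ queries. Its plan has $O(n)$ intervals, and the weights have a constant common denominator. By Propositions 1 and 3, the trial succeeds with constant probability. Run $O(\log(1/\varepsilon))$ independent trials in parallel and output the result of any successful one. ∎

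*Proof of Corollary 1.* For the first part, repeat the protocol with $\varepsilon=1/9$ until it succeeds.

For the second part, run stages $s=j,j-1,\dots,0$ until one succeeds. Stage $s\ge1$ is Theorem 1 with $\varepsilon=1/\ell_{s-1}$. Stage 0 is the deterministic one-round protocol with $n(n-1)$ cuts. Stage $s$ costs $O(n\ell_s)$ queries, and for $s<j$ it is reached with probability at most $2^{-(j-s-1)}/\ell_s$. The expected total is $O(n\ell_j)$. ∎

## 3 Lower bounds

Theorems 2 and 3 follow from the next two propositions, which are proved in Appendix B. Entitlements are equal throughout.

**Proposition 4.** *For every deterministic $k$-round proportional protocol, there is an instance on which each player $i$ receives a piece of length at least $\prod_{l=1}^k(1+q_{il})^{-1}$. Here $q_{il}$ is the number of queries to $i$ in round $l$.*

The lengths sum to at most one. By the AM–GM inequality, the $kn$ numbers $1+q_{il}$ have geometric mean at least $n^{1/k}$. So their arithmetic mean is also at least $n^{1/k}$, which gives the bound in Theorem 2. For $n=b^k$, the protocol of [BPR20] asks each player $b-1$ cuts per round and attains it.

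**Proposition 5.** *Suppose a safe one-round protocol succeeds with probability at least $p$ on every instance. Then, for all $i\in[n]$ and $l\in[n-1]$, it asks $\mathrm{Cut}_i(l/n)$ with probability at least $p$.*

This gives the lower bound in Theorem 3. It is attained by running the deterministic one-round protocol with probability $p$ and reporting failure otherwise.

## References

[AA88] N. Alon and Y. Azar. The average complexity of deterministic and randomized parallel comparison-sorting algorithms. *SIAM J. Comput.*, 1988.

[AAV86] N. Alon, Y. Azar, and U. Vishkin. Tight complexity bounds for parallel comparison sorting. *FOCS*, 1986.

[AIMP26] S. Arndt, S. Im, B. Moseley, and K. Pruhs. No, cake cutting really is a piece of cake. arXiv:2606.07238.

[APT26] S. Arndt, K. Pruhs, and T. Tran. An $\Omega(n\log n)$ randomized lower bound for cutting a cake into proportionally fair pieces. arXiv:2605.21829.

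[BBKP14] E. Balkanski, S. Brânzei, D. Kurokawa, and A. Procaccia. Simultaneous cake cutting. *AAAI*, 2014.

[BM25] F. Brandl and A. Mackenzie. Dividing a cake for the irrationally entitled. arXiv:2508.09004.

[BPR20] S. Brânzei, D. Paparas, and N. Recker. Searching, sorting, and cake cutting in rounds. arXiv:2012.00738.

[CF20] Á. Cseh and T. Fleiner. The complexity of cake cutting with unequal shares. *ACM Trans. Algorithms*, 2020.

[EP84] S. Even and A. Paz. A note on cake cutting. *Discrete Appl. Math.*, 1984.

[EP06] J. Edmonds and K. Pruhs. Balanced allocations of cake. *FOCS*, 2006.

[EP11] J. Edmonds and K. Pruhs. Cake cutting really is not a piece of cake. *ACM Trans. Algorithms*, 2011.

[Sha27] N. Shah. Proportional cake cutting in linear expected queries. arXiv:2612.40953.

[Val75] L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.

[WS07] G. Woeginger and J. Sgall. On the complexity of cake cutting. *Discrete Optimization*, 2007.

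## Roadmap to the appendix

Appendix A analyzes the randomized protocol. Appendix B proves the lower bounds. Appendix C proves the mixing and slot lemmas and an elementary tail bound.

## A Appendix: Randomized protocols

We use three elementary facts. First, each cell lies in a grid arc, so
$$\sum_c\bigl(V_i(c)-\tfrac1N\bigr)_+\le d_i. \tag{4}$$
In particular, the cells with $V_i(c)>2/N$ have total $V_i$-value at most $2d_i$. Also, at most $KNd_i$ cells have $V_i(c)>(1+1/K)/N$.

Second, in a deal, two distinct cells have owners $i$ and $j$ with probability at most $2p_ip_j$.

Third, suppose $0\le S_u\le b$, $\mathbb ES_u\le m_u$, and $\mathbb E[S_uS_v]\le4m_um_v$ for $u\ne v$. Then, with $m=\sum_um_u$,
$$\mathbb E\Bigl(\sum_uS_u\Bigr)^2\le bm+4m^2. \tag{5}$$

### A.1 Random arcs and the first round

**Lemma 3.** *Fix the cells and any level $\lambda\in(0,1/n]$. Let $I$ be a random arc of value $s\in(0,1]$.*

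1. *If $s\le1/n$, then $\mathbb E\,\phi(s-V_i(I))\le\omega_i/n$.*
2. *For every $s$, $\;\mathbb E\,(1-V_i(I)/s)_+\le2\omega_i/(n\min\{s,\lambda\})$.*

*Proof.* Fix the cutter $j$ and put $H=V_j-V_i$. The arc runs from $x$ to $y$, and each of these points has law $V_j$. Let $c_x$ be the cell containing $x$.

If $I$ lies inside $c_x$, then $H(I)=H(x^+)+H(y^-)-H(c_x)$. Otherwise $I$ consists of $x^+$, some whole cells, and $y^-$. In either case,
$$\phi(H(I))\le\phi(H(x^+))+\phi(H(y^-))+\phi(-H(c_x))+\sum_{c\subseteq I}\phi(H(c)).$$
The first two terms have total expectation $g_2(j,i)/n$. A given cell lies in $I$ with probability at most $s$, so the last term has expectation at most $g_1(j,i)/n$. The third term vanishes unless $V_i(c_x)>V_j(c_x)$. Its expectation is therefore
$$\sum_cV_j(c)\,\phi(-H(c))\le\sum_cV_i(c)\,\phi(-H(c))\le g_2(i,j)/n ,$$
where the last step uses subadditivity. Averaging over $j$ proves part 1.

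For part 2, split $I$ into $\lceil ns\rceil$ arcs of equal value $s'\le 1/n$ to the cutter. Each is a random arc, and $\min\{s',\lambda\}\ge\min\{s,\lambda\}/2$. For $z\le s'$ we have $z_+/s'\le\phi(z)/\min\{s',\lambda\}$. Apply part 1 to each arc and average. ∎

**Proposition 1 (restated).** *The start is good with probability at least $1/4$.*

*Proof.* Let $\bar d=\mathbb Ed$, a number that depends only on the instance. Each grid arc is a random arc of value $1/N$, and $\min\{1/N,\tau\}\ge\tau/K^2$. Apply Lemma 3(2) to an independent copy of the grid. By (1), *every* realization of the cells with $t>0$ satisfies
$$\bar d\le4\delta K^2\hat t. \tag{6}$$

Now fix the grid. A heavy cell lies in a grid arc of $\mu$-measure more than $2/N$. By convexity, such arcs have total measure at most $2d$. If the cell of a point $x$ is heavy, then one of the two arcs of $\mu$-measure $1/(4n)$ adjacent to $x$ contains no dart. This has probability at most $2e^{-K/4}$. Hence $\mathbb Eh\le4e^{-K/4}\bar d$.

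By Markov's inequality, with probability at least $1/2$ we have $d\le4\bar d$ and $h\le16e^{-K/4}\bar d$. Given the cells, with probability at least $1/2$ the reference satisfies $d_r\le4d$ and $\omega_r\le8\delta t$. Together with (6), these bounds imply (2) for large $K$. ∎

### A.2 Completing a plan

*Proof of Proposition 2.* Each of $I_1,\dots,I_n,R$ is a random arc. By (3), $\rho\ge t/8\ge\tau/8$ and $t\le8$. We exclude five events, each of probability at most $1/10$.

*Few agents are active.* By Lemma 3(2), player $i$ is an outsider with probability at most $32\omega_i/(n\tau)$. So the number $m$ of active agents satisfies
$$\mathbb Em\le\sum_i(n\sigma_i+1)\frac{32\omega_i}{n\tau}\le\frac{288\,\delta t}{\tau}.$$
With probability at least $9/10$, we have $m\le2880\delta t/\tau$. If $t<1/n$, this forces $m=0$. In either case $m/n\le2880\delta t$.

*The outsiders are served.* Since $q\ge n/8$, we have $q\ge50m$. The drawn slots are independent of the set of active agents, so Lemma 2 applies. Each slot is worth $1/q\ge4/n$ to its agent. Thus every outsider $i$ has average value at least $\sigma_i$ over the four layers.

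*The insiders lose little to the outsiders.* On each $I_i$, scale $V_i$ down, if necessary, to have total mass at most $\sigma_i$. These measures together form a measure $\nu$ of mass at most one, which is independent of the drawn slots. Every insider satisfies
$$D_i\le(\sigma_i-V_i(I_i))_++\nu(I_i\cap S).$$
A given point lies in a drawn slot with probability $1/q$. So, given the arcs, the drawn slots of the active agents have expected $\nu$-measure at most $4m/q\le32m/n$. With probability at least $9/10$, we get $\nu(S)\le320m/n\le921600\,\delta t$.

*The errors on the arcs are small.* Split each $I_i$ into $\lceil n\sigma_i\rceil$ arcs $J$ of equal value $s_J$ to the cutter. By Lemma 3(1) and (3), the sum of all the terms $\phi(s_J-V_i(J))$ has expectation at most $9\delta t$. With probability at least $9/10$, it is at most $90\delta t$.

In that event no term is truncated. If $t<1/n$, the whole sum is below $\tau$. If $t\ge1/n$, then $s_J\le\tau$ for every $J$. Hence $\sum_i(\sigma_i-V_i(I_i))_+\le90\delta t$.

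*The arc $R$ pays the deficits.* We now have $\sum_iD_i\le10^6\delta t$, and every insider has $V_i(R)\ge t/16$. Therefore $\sum_iD_i/V_i(R)\le16\cdot10^6\delta<1/400$. By Corollary 2, with probability at least $9/10$ every insider gains at least $D_i$ on average over the four layers. ∎

### A.3 Sampling many deals

The next lemma is proved in Section A.5. It introduces *credits*, which are bounded substitutes for the players' values, and *losses*, which account for the difference.

**Lemma 4.** *Fix a good start that is coarse or smooth, and use claims exactly when it is coarse. Take $M$ independent deals with a common admissible vector. Either none has bids, or all are uniform and have bids.*

*There are nonnegative random variables $\bar X_i,\bar L_i$ such that the average value to player $i$ is at least $\bar X_i-\bar L_i$. Without bids, $\mathbb E\bar X_i=p_i$. Call $i$* irregular *if $|\bar X_i-\mathbb E\bar X_i|>2\gamma/n$. Call $i$* high *if $\bar X_i>p_i+2\gamma/n$ (without bids) or $\bar X_i>5/n$ (with bids).*

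*With probability at least an absolute positive constant, all of the following hold:*

- *(a) $\sum_i\bar X_i\ge1-\gamma t$, and with bids $\sum_i\bar X_i\ge1+\delta t/5-\gamma t$;*
- *(b) $\sum_i\bar L_i\le\gamma t$;*
- *(c) $\sum_{i\text{ high}}\bar X_i\le\gamma t$;*
- *(d) $\sum_{i\text{ irregular}}(\omega_i+t)\le\gamma tn$.*

### A.4 The four branches

*Proof of Proposition 3.* We treat the cases in turn.

**Plain case.** Here $f(\lambda)<\delta\lambda$ for every $\lambda\in(0,1/n]$. Split each player's arc into two halves by the cutter's measure. By Lemma 3(1) at level $\lambda$, the truncated deficits of all the halves have expected sum at most $4f(\lambda)<4\delta\lambda$. Divide by $\lambda$ and let $\lambda\to0$. The probability that any half has a positive deficit is at most $4\delta$.

**Spiky case.** We first show that $i^*$ is wild with constant probability. In the first deal, the sum of $\phi(V_r(c)-V_{o(c)}(c))$ over cells with wild owners has mean $W\ge\eta t$. By (5) and the Paley–Zygmund inequality, it is at least $\eta t/2$ with probability at least $\eta/20$.

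For a tame player $i$, since both measures have mass one,
$$\sum_c(V_r(c)-V_i(c))_+=\sum_c(V_i(c)-V_r(c))_+\le\Lambda g_1(i,r).$$
So the total sampling weight of cells with tame owners has mean at most $\Lambda\omega_r\le\Lambda t$. It exceeds $40\Lambda t/\eta$ with probability at most $\eta/40$. Thus, with probability at least $\eta/40$, the wild owners carry a constant fraction of the sampling weight.

Suppose now that $i^*$ is wild. In the second deal, $\sum_c\phi(V_r(c)-V_{o(c)}(c))$ has mean at most $\omega_r\le t/8$. With probability at least $7/8$ it is below $t=\tau$, and then the untruncated sum is also below $t$.

Credit the owner of each cell $c\ne c^*$ with $\min\{V_{o(c)}(c),V_r(c)\}$, and credit $i^*$ with $V_r(c^*)+\Lambda t$ for $c^*$. These credits do not exceed the true values, and they sum to at least $1+(\Lambda-1)t$. By (2) and (4), each player's credit is at most
$$\frac{Q/n+1}{N}+d_r+\Lambda t\le\frac{2\Lambda}{n}.$$
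So $a_i$ is at least $\kappa'$ times the credit of $i$. It follows that
$$\sum_i\sigma_i\le1-\kappa'(\Lambda-1)t\le1-t/8 .$$
Also $0\le\sigma_i\le3/n$, so (1) gives the second condition in (3). By Proposition 2, with probability at least $1/2$ the plan is worth at least $a_i+(1-\kappa')\sigma_i=w_i$ to every player.

**Smooth and coarse cases.** Suppose the conclusions of Lemma 4 hold in round 2 and then, conditionally, in round 3. This has constant probability.

For round 2, parts (a)–(c) give
$$\sum_i\min\{y_i,5/n\}\ge\sum_{i\text{ not high}}(\bar X_i-\bar L_i)\ge1+\delta t/5-3\gamma t\ge1+\delta t/10 .$$
So $z\ge\delta t/200$ before the rescaling and $z\ge\delta t/800$ after it. Moreover, either $z\ge2\zeta$ or $z\le\zeta/2$.

From now on the credits refer to round 3. We have
$$\zeta\sigma_i\le(u_i-\beta\bar X_i)_++\bar L_i .$$
Since $U=\beta+\zeta-z$ and $1/Q\le\gamma/n$, every player who is not irregular satisfies
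$$\Bigl|\,u_i-\beta\bar X_i-\frac{u_i(\zeta-z)}U\Bigr|\le\frac{3\gamma}n. \tag{7}$$
The lower bound on $u_i-\beta\bar X_i$ in (7) holds for every player who is not high.

*Suppose $z\ge2\zeta$.* Then $u_i(\zeta-z)/U\le-\zeta/(4n)$. By (7), only irregular players have $u_i>\beta\bar X_i$, and by (d) there are at most $\gamma n$ of them. Using (b) and (1),
$$\sum_i\sigma_i\le\frac{2\gamma+\gamma t}\zeta\le\frac{2\delta+3}{2000}<\frac1{400}.$$
So Corollary 2 applies.

*Suppose $z\le\zeta/2$.* Then $u_i(\zeta-z)/U\ge\zeta/(8n)$, so $u_i\ge\beta\bar X_i$ for every player who is not high. Parts (a)–(c) give
$$\zeta\sum_i\sigma_i\le U-\beta\sum_i\bar X_i+2\gamma t\le\zeta-z+3\gamma t\le\zeta-\frac{\delta t}{1600}.$$
As $\zeta=\delta/200$, this is the first condition in (3).

By (7), players who are not irregular have $\sigma_i\le3/n+\bar L_i/\zeta$. All players have $\sigma_i\le2/(\zeta n)$ and $\omega_i\le6$. Hence (1), (b), and (d) give
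$$\sum_i\bigl(\sigma_i+\tfrac1n\bigr)\omega_i\le8\delta t+\frac{6\gamma t}\zeta+\frac{2\gamma t}\zeta\le9\delta t .$$
So Proposition 2 applies.

In both situations, with probability at least $1/2$, the plan is worth at least $a_i+\beta y_i'+\zeta\sigma_i\ge w_i$ to every player. ∎

### A.5 Proof of Lemma 4

We define credits $X_i$ for a single deal. The loss $L_i$ is the positive part of $X_i$ minus the value that $i$ actually receives. Bars denote averages over the $M$ deals.

**Credits.** In the coarse case let $v_{ic}=\min\{V_i(c),\Lambda/n\}$. In the smooth case let $v_{ic}=V_i(c)$ if $i$ is tame, and $v_{ic}=V_r(c)$ if $i$ is wild. In the smooth case, (2) and (4) imply that there are no heavy cells and that $V_r(c)\le\Lambda/n$ for all $c$. In both cases,
$$v_{ic}\le2\Lambda/n,\qquad(v_{ic}-v_{rc})_+\le\Lambda\,\phi(V_i(c)-V_r(c)). \tag{8}$$
In the coarse case, the second inequality also holds with $i$ and $r$ exchanged.

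Credits arise in three ways.

1. The owner $i$ of a cell $c$ gets $v_{ic}$.
2. A player $i$ who claims $c$ gets $\frac{\Lambda p_i}3\bigl(1-v_{ic}/V_i(c)\bigr)$, whether or not she receives the cell. This amount is at most $\Lambda/n<V_i(c)$.
3. Suppose $j$ bids on a part $E$ of a light cell $c$ owned by $i$, possibly $E=c$, and $V_j(E)>V_i(E)$. Then the credit $\min\{1,v_{ic}/V_i(c)\}\,V_i(E)$ moves from $i$ to $j$. In addition, $j$ gets an *extra* credit $\phi(V_j(E)-V_i(E))$. This rule applies even if $c$ is claimed. The total that $j$ gets for $E$ is at most $V_j(E)$.

Let $Y_i$ be the credit of $i$ from the first two rules. In the coarse case, the expected contribution of cell $c$ to $Y_i$ is
$$p_iv_{ic}+p_i(V_i(c)-v_{ic})=p_iV_i(c).$$
In the smooth case, $\sum_cv_{ic}=1$. So $\mathbb EY_i=p_i$ in both cases. Without bids, $X_i=Y_i$. We always have $0\le X_i\le C/n$.

**Part (a).** Let $\Gamma$ be the total extra credit, and let $Z=\sum_iX_i=\sum_iY_i+\Gamma$. Without bids, $\mathbb EZ=1$.

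With whole bids, the owner and the bidder of a cell are independent and uniform. There are at most $2nh$ heavy cells. So $\Gamma$ has mean at least the average of $g_1$, minus $2n\tau h$.

With split bids, a dart in a light cell $c$ is alone with probability at least $1-n\mu(c)\ge1/2$. So $\Gamma$ has mean at least half the average of $g_2$, minus $n\tau h$.

By (1) and (2), deals with bids therefore satisfy
$$\mathbb EZ-1=\mathbb E\Gamma\ge\delta t/4-2t/K\ge\delta t/5 .$$

Next we bound a second moment. Since $\sum_cv_{rc}\le1$,
$$Z-1\le\sum_c(v_{o(c)c}-v_{rc})_++(\text{claim credits})+\Gamma .$$
We apply (5) with $b,m\le Ct$ to each of the three terms.

- For the first term, (8) gives $b=\Lambda t$ and $m\le3\Lambda\omega_r$.
- Claims occur only in the coarse case. Their credits are independent, each is at most $\Lambda/n\le\Lambda t$, and by (4) their total mean is at most $3d\le3K^2t$.
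- For $\Gamma$, condition on the kind of bid. Index whole bids by cells and split bids by throwers. Take $m_u$ to be the mean extra credit when collisions between darts are ignored, so that $m\le f(\tau)$ and $b=2\tau$. Two throwers can both contribute only from distinct cells, so the bound on pairs of owners applies.

Thus $\mathbb E(Z-1)_+^2\le Ct^2$.

In the coarse case we also have
$$1-Z\le d_r+\sum_c(v_{rc}-v_{o(c)c})_+ .$$
The same argument then gives $\mathbb E(Z-1)^2\le Ct^2$. By Chebyshev's inequality, (a) fails with probability at most $C/M$.

In the smooth case, write $Z-1=Z^+-Z^-$ as the difference of its positive and negative parts. Since $\mathbb EZ\ge1$, we have $\mathbb EZ^-\le\mathbb EZ^+\le C_1t$, where $C_1$ does not depend on $M$ or $\eta$. By Markov's inequality, the average of $Z^-$ is at most $\mathbb EZ^-+\gamma t/2$ with probability at least
$$p_*=\frac{\gamma}{2C_1+\gamma}.$$
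By Chebyshev's inequality, the average of $Z^+$ is below $\mathbb EZ^+-\gamma t/2$ with probability at most $C/M$. So (a) holds with probability at least $p_*-C/M$.

**Part (b).** In the coarse case, all credits in an unclaimed light cell are covered by true values. The expected credit in heavy cells is at most $3h$.

In a claimed light cell, the credit for the winning claim is covered, and we charge all other credits in the cell to that claim. Given any particular claim, those other credits have mean at most $3\mu(c)+2\tau\le4/n$. By (4), the expected number of claims is at most $6nd/\Lambda$. Hence
$$\mathbb E\sum_iL_i\le3h+24d/\Lambda\le4t/K ,$$
and (b) fails with probability at most $4/(\gamma K)$.

In the smooth case, losses come only from cells with wild owners, and such a cell contributes at most $(V_r(c)-V_{o(c)}(c))_+$. Apply $\phi$ to these amounts and sum over all $M$ deals. The sum has mean at most $3MW<3M\eta t$. Except with probability $3M\eta/\gamma$, it is below $\gamma t$. Then no term is truncated, and (b) holds.

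**Part (c).** Suppose player $i$ makes no claim and owns no cell with $v_{ic}>(1+1/K)/N$. Then
$$Y_i\le p_i(1+1/K)^2\le p_i+\gamma/n .$$
By (4), this supposition fails with probability at most $C(d_i+d_r)$.

Her credit from bids is at most her value for the cells she bids on. By (4), this value is at most $2/n$, except with probability $Cd_i$. The mean of her credit from bids is at most $1/n$ for whole bids. For split bids it is at most $1/(2n)+2\tau$, because only light cells count.

Put $b_i=p_i+\gamma/n$ without bids and $b_i=4/n$ with bids. We have shown that
$$\mathbb EX_i\le b_i\qquad\text{and}\qquad\Pr[X_i>b_i]\le C(d_i+d_r).$$
By Lemma 5 in Appendix C, applied to $nX_i$, the expected number of high players is at most $Cn\hat t/M$.

In the smooth case $n\hat t=1$, so no player is high except with probability $C/M$. In the coarse case $\hat t=t$, so the sum in (c) has mean at most $Ct/M$. In both cases (c) fails with probability at most $C/M$.

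**Part (d).** By Chebyshev's inequality, each player is irregular with probability at most $C/M$. By (1), the sum in (d) has mean at most $Ctn/M$. So (d) fails with probability at most $C/M$.

**Combining the parts.** In the coarse case, all four parts hold with probability at least $1-4/(\gamma K)-C/M$. In the smooth case, they hold with probability at least $p_*-C/M-3M\eta/\gamma$. Choosing $K$, then $M$, then $\eta$ makes both quantities positive constants. ∎

## B Appendix: Lower bounds

*Proof of Proposition 4.* For each player, the adversary maintains a positive density and a family of disjoint *live* intervals. The invariant is that all answers so far remain valid if the mass of any live interval is redistributed inside it with positive density. Initially the density is uniform and $[0,1]$ is live.

Suppose the player receives $q$ queries in a round, and let $J$ be a live interval of length $\ell$. Let $e$ be the number of evaluation points in the interior of $J$. Let $c$ be the number of distinct Cut queries whose answers must be in the interior of $J$. Then $e+c\le q$.

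The evaluation points split $J$ into at most $e+1$ parts. Pack intervals of length $\ell/(e+c+1)$ into each part. Less than one such length is left over per part, so we obtain disjoint intervals $J_0,\dots,J_c$, listed from left to right, with no evaluation point in their interiors.

Answer the $c$ Cut queries, in increasing order, with the right endpoints of $J_0,\dots,J_{c-1}$. These answers split $J$ into $c+1$ parts of prescribed positive masses, each containing one $J_l$. Put almost all the mass of each part into its $J_l$, keeping the density positive. Replace $J$ by $J_0,\dots,J_c$ in the live family. After treating every live interval, answer the remaining queries according to the new density.

This preserves the invariant and shrinks live intervals by a factor of at most $1+q$. We can keep the total mass outside the live intervals below $1/(2n)$ throughout.

At the end, the player's piece must contain a live interval, up to finitely many points. Otherwise we could move almost all the mass of every live interval outside her piece, making it worth less than $1/n$ without changing any answer. The length bound follows. ∎

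*Proof of Proposition 5.* There are no earlier cut points, so the protocol learns only from Cut queries, which it chooses independently of the instance. Call an interval between consecutive marks of player $i$ a *segment* of $i$, counting 0 and 1 as marks. Mass can be moved freely within a segment. So a safe protocol that succeeds must give each player whole segments of her own with total value at least $1/n$.

Fix a permutation $\pi$ of $[n]$. For $0<\xi<1/n$, consider the instance with
$$\mathrm{Cut}_i(\alpha)=\alpha+\xi\,\pi(i)\,\alpha(1-\alpha).$$
Let $\xi\to0$ along a sequence. With probability at least $p$ over its random choices, the protocol succeeds for infinitely many terms of the sequence. Fix such choices, and pass to a subsequence on which each player receives the same segments, as indexed by their values of $\alpha$.

In the limit, these segments have disjoint interiors, and those of each player have total length at least $1/n$. So they tile $[0,1]$, and each total is exactly $1/n$. Suppose a segment of $i$ ends at $\alpha\in(0,1)$, where a segment of $j$ begins. Disjointness for $\xi>0$ forces $\pi(i)\le\pi(j)$.

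Hence player $i$ holds $[(\pi(i)-1)/n,\pi(i)/n]$ in the limit. If $\pi(i)<n$, she was asked $\mathrm{Cut}_i(\pi(i)/n)$. Choosing $\pi$ with $\pi(i)=l$ completes the proof. ∎

## C Folklore and known lemmas

*Proof of Lemma 1.* Repeat layers so that each has weight $1/B$, and take their common refinement. It has $O(m)$ intervals. Each such interval $E$ has at most $B$ holders, counted with multiplicity.

In the first round, the holders evaluate the endpoints of $E$. This determines the value of the plan. Ignore holders who value $E$ at zero. In the second round, each remaining holder marks the points that divide $E$ into $B$ parts of equal value to her.

For $l=1,2,\dots$, the unserved holder with the leftmost $l$-th mark takes the cake between the previous cut and that mark. The previous cut is not to the right of her $(l-1)$-th mark, so she gets at least $1/B$ of her value for $E$. Any remaining cake is assigned arbitrarily. ∎

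*Proof of Lemma 2.* Take slots to be half-open. For a slot $X$, let $\deg X$ be the number of slots, over all agents, that meet $X$. Two partitions into $q$ intervals have at most $2q$ meeting pairs. So the average degree of an agent's slots is at most $2m$.

Each agent groups her draws into two pairs and keeps a slot of smaller degree from each pair. Call these her two *options*. All options are independent. An option $X$ equals any given slot with probability at most $2/q$. Since the square of a minimum is at most the product, $\mathbb E(\deg X)^2\le4m^2$. Two given options of different agents meet with probability at most $8/q$.

Put $\alpha=m/q\le1/50$. We count three kinds of configuration, each involving distinct agents.

1. An option $X$, and $s\ge2$ other agents with options $(Y_l,Z_l)$, such that $X$ meets $Y_1$, each $Z_l$ with $l<s$ meets $Y_{l+1}$, and $Z_s$ meets $X$. The expected number is at most
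$$2m\cdot2^s\cdot\mathbb E\Bigl(\frac{2\deg X}q\Bigr)^2\cdot m^{s-2}\Bigl(\frac8q\Bigr)^{s-1}\le4\cdot16^s\alpha^{s+1}.$$
2. An option $X$ that meets both options of another agent, one of which is the first or last of that agent's slots meeting $X$. The expected number is at most $2m\cdot2m\cdot\frac4q\cdot\frac8q=128\alpha^2$.
3. An option $X$, and a second agent with options $Y,Z$, such that $Z$ meets $X$, $Y\subseteq X$, and $Y$ contains an option of a third agent. Given $X$ and the second agent, the conditions on $Y$ have probability at most $8\deg X/q^2$. Summed over second agents, the probabilities that $Z$ meets $X$ total at most $2\deg X/q$. So the expected number is at most $2m\cdot32\,\mathbb E(\deg X)^2/q^3\le256\alpha^3$.

These expectations sum to less than $1/10$. Suppose that no such configuration occurs.

Say that agent $i$ *dominates* agent $j\neq i$ if one option of $i$ meets both options of $j$. Since there is no configuration of the second kind, both options of $j$ are then proper subsets of that option. A dominated agent cannot dominate her dominator, since the containment is proper. She cannot dominate a third agent either, since that would give a configuration of the third kind. Put the dominated agents in one layer and the rest in the other. No agent dominates another in the same layer.

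Choosing disjoint options within a layer is an instance of 2-SAT. If it were unsatisfiable, some chain of implications would lead from an option of an agent to her other option. A shortest such chain passes through distinct other agents. It gives a domination if there is one of them, and a configuration of the first kind if there are more. Both are excluded. ∎

**Lemma 5.** *Let $X\in[0,A]$ satisfy $\mathbb EX\le b$ and $\Pr[X>b]\le\pi$, and let $0<\gamma\le A$. The average of $M$ independent copies of $X$ exceeds $b+\gamma$ with probability at most $4A^3\pi/(\gamma^3M)$.*

*Proof.* If $\pi\ge\gamma/(2A)$, apply Chebyshev's inequality to $X$, whose variance is at most $A^2$. Otherwise apply it to $(X-b)_+$, which has mean at most $\gamma/2$ and variance at most $\pi A^2$. ∎
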